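# Sharp Adaptive Wavelet Density Estimation from a Negatively Associated Biased Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a density on $[0,1]$ from a biased sample whose joint law is only known to be negatively associated. The biasing function is known, has bounded variation and is bounded away from zero. For each $1\le p<\infty$ we construct one wavelet estimator and determine its maximal $L^p$ risk, up to a factor $1+o(1)$, on every periodic Besov ball $B^s_{h,q}$ with $1/h<s<r$ and $h>p/(s+1)$. Here $r$ is the regularity of the wavelet. The risk is the value of an optimal recovery problem and has order $(\log n/n)^{ps/(2s+2)}$. No estimator attaining this order on all these balls has a smaller constant on any one of them. For Lipschitz densities, $p=2$ and $r\ge2$, we give an explicit formula for the constant. These results correct and sharpen a theorem of Ye, Liu and Yu, whose rate cannot hold uniformly over negatively associated laws.

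**Keywords:** sharp adaptation; wavelet; negatively associated; biased sample; density estimation

**MSC:** 62G07, 62G20, 42C40

## 1. Introduction

Let $g$ be an unknown density on $[0,1]$. We observe $Y_1,\dots,Y_n$, each with density
$$f(y)=\frac{\eta(y)g(y)}{\mu_g},\qquad \mu_g=\int_0^1\eta g, \tag{1}$$
where the biasing function $\eta$ is known.

For independent observations, Efromovich [1] found the sharp minimax constant under quadratic loss, and Chesneau [2] studied block thresholding under $L^p$ loss. Several later papers replace independence by the following property [3,4].

**Definition 1.** The variables $Y_1,\dots,Y_n$ are negatively associated (NA) if $\operatorname{Cov}(A(Y_t,t\in S),B(Y_t,t\in S'))\le0$ for all disjoint $S,S'$ and all bounded coordinatewise nondecreasing $A,B$.

Linear wavelet estimators for such samples were considered in [5], term-by-term thresholding in [6,7], and a regression analogue in [8]. Ye, Liu and Yu [9] state that block thresholding has $L^p$ risk $O(n^{-ps/(2s+1)})$ on Besov balls, with an extra logarithm if $h<p$. We shall see that no estimator has this rate uniformly over NA laws (Remark 2). It therefore remains to find what the best adaptive risk is.

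We determine this risk, including its constant, when $1/h<s<r$ and $h>p/(s+1)$. The proof rests on two matching facts. First, a moderate deviation of the empirical distribution function of an NA sample stays essentially inside an envelope from Finkelstein's set [10] (Lemma 3). Second, an NA sample can imitate an independent sample from any nearby distribution inside such an envelope, at the probability cost of the envelope alone (Lemma 5). The second fact is the main new ingredient.

Several ideas are borrowed. The link between exact constants and optimal recovery comes from [11,12]. For independent data and white noise, sharp adaptation with a logarithmic price was developed for pointwise problems in [13–15], following Lepski [16]. We use the level-dependent critical values and the two-point argument of those papers. Our estimator combines Cox's weighted empirical distribution [17], hard thresholding [18] and a version of Morozov's discrepancy principle (see [19]). We know of no published exact constant for density estimation under negative association.

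## 2. Notations and Assumptions

Fix an integer $r\ge1$. Let $\phi,\psi\in C^r$ be a compactly supported orthonormal scaling function and wavelet. Then $\psi$ is orthogonal to polynomials of degree at most $r$, and the translates of $\phi$ reproduce these polynomials [20]. Let $\psi_{jk}$ be the 1-periodization of $\psi(2^jy-k)$, and let $\Psi_{jk}$ be the periodization of its compactly supported primitive. We write
$$v=\int_0^1v+\sum_{j\ge0}\sum_{k=0}^{2^j-1}\theta_{jk}\psi_{jk},\qquad \theta_{jk}=2^j\int_0^1v\psi_{jk},$$
$$\|\theta_j\|_h=\Big(2^{-j}\sum_k|\theta_{jk}|^h\Big)^{1/h},\qquad \|v\|_B=\big\|(2^{js}\|\theta_j\|_h)_{j\ge0}\big\|_{\ell^q}.$$
The last expression is the usual $B^s_{h,q}$ sequence seminorm. The Besov ball $\mathcal G$ consists of the densities with $\|g\|_B\le R$, where $R>0$. Put $R_g=(R^q-\|g\|_B^q)^{1/q}$, and $R_g=R$ if $q=\infty$. Let $\Pi_j$ be the space of functions that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-j}$.

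We assume the following.

**(A1)** $1\le p<\infty$, $1\le h,q\le\infty$, $1/h<s<r$ and $h>p/(s+1)$.

**(A2)** $\eta$ has bounded variation and $0<c_2\le\eta\le c_3$. We take its right-continuous version.

**Remark 1.** In contrast to [9], we require neither monotonicity of $\eta$ nor $s>1/2$. The condition $h>p/(s+1)$ is automatic if $h\ge p$ or $p\le2$.

Let $G$ and $F_g$ be the distribution functions of $g$ and of the density (1). Define
$$\mathcal R_n(\tilde g,\mathcal G)=\sup_{g\in\mathcal G}\ \sup_{\mathbb P}\ \mathbb E\|\tilde g-g\|_p^p,$$
where $\mathbb P$ runs over the NA laws with all marginals $F_g$. We write $\mathcal R_n^{\rm ind}$ when $\mathbb P$ is restricted to the product law.

Call $\tilde g$ *$r$-adaptive* if
$$\mathcal R_n(\tilde g,\{g_0\})\le n^{-pr/(2r+2)+o(1)} \tag{2}$$
for every strictly positive periodic $C^r$ density $g_0$. This holds for any estimator with risk at most $n^{-ps/(2s+2)+o(1)}$ on all balls $B^s_{\infty,\infty}$ with $s<r$.

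Let $\mathcal E$ be the set of absolutely continuous $e\ge0$ on $[0,1]$ with $e(0)=e(1)=0$ and $\int e'^2\le1$. This set is convex and compact in $C[0,1]$, and its members satisfy $|e(u)-e(u')|\le|u-u'|^{1/2}$. Put $C_0=c_3/(2c_2)$. An *envelope* is a function $0\le E\le C_0$ of bounded variation. The envelopes
$$E_{g,e}=\mu_g\,(e\circ F_g)/\eta,\qquad e\in\mathcal E,$$
have uniformly bounded variation. The optimal recovery problem is
$$\omega(\epsilon,R',E)=\sup\big\{\|V'\|_p:\ V(0)=V(1)=0,\ |V|\le\epsilon E\text{ on }[0,1],\ \|V'\|_B\le R'\big\},$$
$$\Omega(\epsilon)=\sup_{g\in\mathcal G}\ \sup_{e\in\mathcal E}\ \omega(\epsilon,R_g,E_{g,e}),$$
where $V$ is absolutely continuous.

## 3. Estimator and Main Result

Let $F_n$ be the empirical distribution function, and set
$$\hat\mu=\Big(\int\frac{dF_n}{\eta}\Big)^{-1},\quad \hat G(y)=\hat\mu\int_{[0,y]}\frac{dF_n}{\eta},\quad \hat\theta_{jk}=2^j\int\psi_{jk}\,d\hat G,\quad \hat E_e=\frac{\hat\mu\,(e\circ F_n)}{\eta}.$$
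The tuning parameters are
$$j_0=\Big\lceil\frac{\log_2n}{2r+2}\Big\rceil,\qquad J=\Big\lceil\frac{\log_2n}2\Big\rceil,\qquad L=\Big\lceil\frac{\log_2\log n}6\Big\rceil,$$
$$\lambda_n=\sqrt{\frac{\log n}n},\qquad t_n=\frac{(\log n)^{1/3}}{\sqrt n},\qquad z_j=\sqrt{\frac{2p(j-j_0)\log2}{n}}.$$
The discrepancy of a function $W$ at level $j$ is the value of the convex problem
$$T_j(W)=\inf_{P\in\Pi_j,\ e\in\mathcal E}\int_0^1\big(|W-P|-z_j\hat E_e\big)_+ .$$
Let $\hat j$ be the first $j\in[j_0,J)$ with $T_j(\hat G)\le t_n$, and let $\hat j=J$ if there is none. With $\tau_j=\min\{1,(1-(j-\hat j)/L)_+\}$, our estimator is
$$\hat g=1+\sum_{j<J}\sum_k\max\big\{\tau_j,\ \mathbf 1(|\hat\theta_{jk}|>A2^j\lambda_n)\big\}\,\hat\theta_{jk}\psi_{jk}. \tag{3}$$
The constant $A$, fixed in Section 5, depends only on $p,\eta,\psi$. Thus $\hat g$ does not depend on $s,h,q,R$.

**Theorem 1.** *Assume (A1) and (A2), and put*
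$$\epsilon_n=\sqrt{p\Big(\frac1{s+1}-\frac1{r+1}\Big)\frac{\log n}n}.$$
*Then $\Omega(\epsilon_n)\asymp(\log n/n)^{s/(2s+2)}$, and the following hold.*

*(i) The estimator (3) is $r$-adaptive, and*
$$\mathcal R_n(\hat g,\mathcal G)=(1+o(1))\,\Omega(\epsilon_n)^p.$$

*(ii) Every $r$-adaptive estimator $\tilde g$ satisfies*
$$\mathcal R_n(\tilde g,\mathcal G)\ge\mathcal R^{\rm ind}_n(\tilde g,\mathcal G)\ge(1-o(1))\,\Omega(\epsilon_n)^p.$$

So an $r$-adaptive estimator can improve neither the logarithm nor the constant on any of these balls. It pays this price even when the sample happens to be independent. We do not assert that $\Omega(\epsilon)\epsilon^{-s/(s+1)}$ converges, since the norm is built on dyadic scales.

**Remark 2.** Already for $\eta\equiv1$, every estimator satisfies $\mathcal R_n(\tilde g,\mathcal G)\ge cn^{-ps/(2s+2)}$ for large $n$. This holds without adaptivity and without the condition $h>p/(s+1)$. Hence Theorem 1 of [9] is false with a constant uniform over NA laws. Its proof splits $\psi$ into monotone parts and bounds the $L^2$ norms of their normalized dilates by one. These parts are not compactly supported, and that bound fails.

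**Remark 3.** If $1/h<s<r$ but $h<p/(s+1)$, we obtain only the order. In that case $\mathcal R_n(\hat g,\mathcal G)\asymp\lambda_n^{p(s-1/h+1/p)/(s+1-1/h)}$, and no $r$-adaptive estimator has a smaller order. We do not settle the constant in this range, nor the case $h=p/(s+1)$.

Both remarks are proved at the end of Section 5.

## 4. An Explicit Example

For Lipschitz densities the recovery problem can be solved. Let $\mathcal L$ be the class of periodic densities with Lipschitz constant at most $R$.

**Theorem 2.** *Assume (A2), $p=2$ and $r\ge2$. Put*
$$\Gamma=\frac2{3R}\sup_{g\in\mathcal L}\ \mu_g\operatorname{sd}_{Y\sim F_g}\Big(\int_0^Y\frac{R^2-g'(y)^2}{\eta(y)}\,dy\Big),$$
*where $\operatorname{sd}$ denotes standard deviation. Then*
$$\mathcal R_n(\hat g,\mathcal L)=(\Gamma+o(1))\sqrt{\frac{r-1}{r+1}\cdot\frac{\log n}n}.$$
*The same expression is a lower bound for $\mathcal R_n^{\rm ind}(\tilde g,\mathcal L)$ for every $r$-adaptive $\tilde g$.*

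The constant $\Gamma$ shows how the bias affects the difficulty of the problem. For $\eta\equiv1$, the ratio $\Gamma/R$ tends to $1/(3\sqrt3)$ as $R\to0$.

## 5. Proof of Theorem 1

We first prove six lemmas. Constants $c,C$ may change between lines. For small $\epsilon>0$ put
$$\rho=\epsilon^{s/(s+1)},\qquad j^*=\lfloor\log_2\epsilon^{-1/(s+1)}\rfloor,$$
so that $2^{j^*}\epsilon\asymp2^{-j^*s}\asymp\rho$.

Compact support and integration by parts give, for $1\le p'\le\infty$,
$$\Big\|\sum_k\theta_{jk}\psi_{jk}\Big\|_{p'}\le C\|\theta_j\|_{p'},\qquad \|\theta_j\|_{p'}\le C\|v\|_{p'},\qquad \|\theta_j\|_{p'}\le C_\psi2^j\|V\|_{p'}. \tag{4}$$
In the last inequality $\theta_{jk}$ are the coefficients of $dV$, with $V(0)=V(1)=0$. We choose $C_\psi\ge\|\psi'\|_1$. For periodic $v\in C^r$ and $i\ge0$, the vanishing moments give
$$\|v\|_B\le C2^{is}\max_{0\le l\le r}2^{-il}\|v^{(l)}\|_\infty. \tag{5}$$
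If $\|G'\|_B\le R$, write $G_{\ge i}=\sum_{j\ge i}\sum_k\theta_{jk}\Psi_{jk}$ and $G_{<i}=G-G_{\ge i}$. Summing over levels and using Taylor's formula,
$$\|G_{\ge i}\|_1\le C2^{-i(s+1)},\qquad \|G_{<i}^{(r+1)}\|_1\le C2^{i(r-s)},\qquad \inf_{P\in\Pi_i}\|G-P\|_1\le C2^{-i(s+1)}. \tag{6}$$

**Lemma 1.** *Let the $Y_t$ be identically distributed and NA, and put $\bar\varphi=n^{-1}\sum_t\varphi(Y_t)-\mathbb E\varphi(Y_1)$.*

*(a) If $\varphi$ is monotone with values in $[0,1]$, then $\mathbb P\big(\bar\varphi>\operatorname{sd}(\varphi(Y_1))\sqrt{2x/n}+x/(3n)\big)\le e^{-x}$.*

*(b) If $\varphi$ has total variation at most $K$, then $\mathbb P(|\bar\varphi|>Kx)\le4e^{-2nx^2}$.*

*Proof.* For monotone $\varphi$, Definition 1 gives $\mathbb E\exp\sum_t\varphi(Y_t)\le\prod_t\mathbb E\exp\varphi(Y_t)$. The usual proofs of the Bernstein and Hoeffding inequalities [21] therefore apply. For (b), treat the two parts of the Jordan decomposition separately. □

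**Lemma 2.** *Let $1\le p'<h(s+1)$. If $|\theta_{jk}|\le2^j\epsilon$ and $\|\theta_j\|_h\le R'2^{-js}$, then $\sum_j\|\theta_j\|_{p'}\le CR'^{1/(s+1)}\rho$. If also $R'\le R$, then $\|\theta_j\|_{p'}\le C\rho2^{-c|j-j^*|}$. Moreover, $\Omega(\epsilon)\asymp\rho$, and for every envelope $E$ and $x\ge0$,*
$$\omega(\epsilon,R'+x,E)\le\omega(\epsilon,R',E)+Cx^{1/(s+1)}\rho. \tag{7}$$

*Proof.* Put $a=\min(1,h/p')$, so that $a(s+1)>1$. Interpolation gives
$$\|\theta_j\|_{p'}\le2^j\epsilon\min\{1,(R'2^{-j(s+1)}/\epsilon)^a\}.$$
This proves the first two claims, and $\Omega\le C\rho$ follows from (4). For (7), split $V$ into $\frac{R'}{R'+x}V$ and $\frac x{R'+x}V$. For $\Omega\ge c\rho$, take $g=1$, $e(u)=\min(u,1-u)$ and $V=c\epsilon2^{j^*}\sum_k\Psi_{j^*k}$, summing over the supports contained in $[1/4,3/4]$. □

**Lemma 3.** *Put $\zeta=\hat G-G$ and $\xi=F_n-F_g$. The following hold uniformly in $g$ and in the NA law. First, $\mathbb E\|\zeta\|_p^p\le Cn^{-p/2}$. Next, there is an event $\mathcal H$ with $\mathbb P(\mathcal H^c)\le Cn^{-p}$ on which*
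$$\|\xi\|_\infty+|\hat\mu-\mu_g|+\|\zeta\|_\infty\le C_1\lambda_n,\qquad C_1=C_1(p,\eta).$$
*Finally, uniformly in $j_0\le j\le J$,*
$$\mathbb P\big(\mathcal H,\ T_j(\zeta)>t_n/2\big)\le n^{o(1)}2^{-p(j-j_0)}. \tag{8}$$

*Proof.* We have $\zeta(y)=\hat\mu\bar\varphi$ for $\varphi=(\mathbf 1_{[0,y]}-G(y))/\eta$, and $\hat\mu\le c_3$. Lemma 1(b) gives the moment bound.

Apply Lemma 1(b) to $\xi$ at $n$ equally spaced quantiles of $F_g$. This gives $\|\xi\|_\infty\le C\lambda_n$ on an event $\mathcal H$ of the required probability. Integration by parts gives $|\hat\mu-\mu_g|\le C\|\xi\|_\infty$ and
$$\zeta=\hat\mu\xi/\eta+Z,$$
where the supremum and total variation of $Z$ are at most $C\|\xi\|_\infty$. It remains to prove (8).

For a positive measure $\nu$ of mass at most one, put $\varphi_\nu(y)=\nu[y,1]$ and $\sigma(\nu)=\operatorname{sd}(\varphi_\nu(Y_1))$. Then $\int\xi\,d\nu=\bar\varphi_\nu$, and
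$$\sup_{e\in\mathcal E}\int e\circ F_g\,d\nu=\sup_{e\in\mathcal E}\int_0^1e'(u)\,\varphi_\nu(F_g^{-1}(u))\,du=\sigma(\nu). \tag{9}$$
The last equality is the Cauchy–Schwarz inequality. Its extremal function is concave, hence nonnegative.

Write $z=z_j$. By the minimax theorem,
$$\Delta:=\min_{e\in\mathcal E}\int(\xi-z\,e\circ F_g)_+=\sup_{0\le a\le1}\Big\{\int a\xi-z\sigma(a\,dy)\Big\}.$$
We discretize this supremum by Maurey's sampling argument [22]. Let $m=\lceil\sqrt{\log n}\rceil$, take independent uniform points $y_1,\dots,y_m$, and put $\nu_S=m^{-1}\sum_{l\in S}\delta_{y_l}$. If each $l$ is put into $S$ independently with probability $a(y_l)$, then $\nu_S$ has mean $a\,dy$. A variance bound in $L^2(F_g)$ shows that $\sigma(\nu_S)$ has mean at most $\sigma(a\,dy)+m^{-1/2}$. Hence
$$\Delta\le zm^{-1/2}+\mathbb E_y\max_{S\subset\{1,\dots,m\}}\{\bar\varphi_{\nu_S}-z\sigma(\nu_S)\}.$$

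Apply Lemma 1(a) with $x=nz^2/2+x'$ and integrate the tail over $x'\ge0$. This gives
$$\mathbb E(\bar\varphi_\nu-z\sigma(\nu)-z^2)_+\le Cn^{-1/2}e^{-nz^2/2}.$$
By Markov's inequality,
$$\mathbb P\big(\Delta>zm^{-1/2}+z^2+n^{-1/2}\big)\le C2^me^{-nz^2/2}=n^{o(1)}2^{-p(j-j_0)}.$$
The threshold on the left is $o(t_n)$. The same argument applies to $-\xi$.

Let $e_1,e_2$ be the minimizers for $\xi$ and $-\xi$, and put $e=(e_1+e_2)/2$. Outside the two exceptional events,
$$\int\Big(\big|\xi-\tfrac z2(e_1-e_2)\circ F_g\big|-z\,e\circ F_g\Big)_+=o(t_n).$$
On $\mathcal H$, the function $Z+z\hat\mu\,((e_1-e_2)\circ F_g)/(2\eta)$ has variation $O(\lambda_n)$. Its $L^1$ distance from $\Pi_j$ is therefore $O(2^{-j_0}\lambda_n)=o(t_n)$. Replacing $e\circ F_g$ by $e\circ F_n$ in the envelope costs $O(\lambda_n^{3/2})=o(t_n)$. Thus $T_j(\zeta)=o(t_n)$. □

The next lemma turns an approximate envelope constraint into an exact one, without losing a constant factor.

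**Lemma 4.** *Let $\epsilon\to0$ along any sequence, on which all the following objects may depend. Let the envelopes $E$ have uniformly bounded variation. Let $G$ be absolutely continuous with $\|G'\|_B\le R$, and let $\theta_{jk}$ be the coefficients of $G'$. Let $P\in\Pi_{i_0}$, where $j^*-i_0\to\infty$. Suppose that $W=G-P$ satisfies*
$$\int(|W|-\epsilon E)_+=o(\epsilon). \tag{10}$$
*Let $u=\sum\theta'_{jk}\psi_{jk}$, where $\theta'_{jk}\in\{0,\theta_{jk}\}$ and $|\theta'_{jk}|\le C2^j\epsilon$, and where $\theta'_{jk}=\theta_{jk}$ whenever $|\theta_{jk}|\le C_\psi(C_0+1)2^j\epsilon$. Then*
$$\|u\|_p\le\omega(\epsilon,R',E)+o(\rho),$$
*where $R'$ is the Besov seminorm of the part of $G'$ on the levels $j\ge j^*/2$.*

*Proof.* Fix a large integer $K$, and put $\delta=2^{-K}$, $j_1=j^*-K$ and $i=j^*-4K$. Constants $C$ do not depend on $K$. Let $I$ run over the dyadic intervals of length $2^{-i}$, and put $E_I=\inf_IE$. Call $I$ *good* if $|W|\le\epsilon(E_I+\delta)$ inside $I$, and *bad* otherwise.

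*Step 1: the bad intervals have total length $o(1)$.* Choose $a>1$ with $1-1/a<s$, and put $M_I=(|I|^{-1}\int_I|W'|^a)^{1/a}$. We claim that
$$\sum_I|I|M_I\le C2^{-is}\le C_K2^i\epsilon.$$
A level $j\ge i$ of $G'$ contributes at most $C2^{(j-i)(1-1/a)}\|\theta_j\|_1$, and these terms have sum at most $C2^{-is}$. For the remaining part $W_1=G_{<i}-P$, Taylor's formula gives
$$\sup_I|W_1'|\le C\Big(|I|^{-2}\int_I|W_1|+|I|^{r-1}\int_I|W_1^{(r+1)}|\Big).$$
By (6) and (10), $\|W_1\|_1\le C2^{-i(s+1)}$. The claim follows from (6).

Outside intervals of total length at most $C_K/M$, we thus have $M_I\le M2^i\epsilon$. On the intervals that remain,
$$|W(y)-W(y')|\le M\epsilon\,(|y-y'|/|I|)^{1-1/a}.$$
The oscillation of $E$ exceeds $\delta/3$ on only $O(1/\delta)$ intervals. On every other remaining bad interval, $|W|-\epsilon E\ge\delta\epsilon/3$ on a fraction $c(M,\delta)>0$ of the interval. By (10), these intervals have total length $o(1)$. Now let $M\to\infty$.

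*Step 2: comparison of $u$ with $W'$.* Let $I^{(l)}$ be $I$ with a piece of length $l\delta|I|$ removed from each end. Supports at levels $j\ge j_1$ have length at most $C\delta^3|I|$, which is much smaller than $\delta|I|$.

Let $I$ be good. If $j\ge j_1$ and the support of $\psi_{jk}$ meets $I^{(1)}$, the vanishing moments give
$$|\theta_{jk}|=2^j\Big|\int W\psi_{jk}'\Big|\le C_\psi2^j\epsilon(E_I+\delta). \tag{11}$$
In particular, $\theta'_{jk}=\theta_{jk}$ for these indices.

The function $H=G_{<j_1}-P$ satisfies
$$|H^{(l)}|\le C2^{j_1l}\epsilon\quad\text{on }I^{(2)},\qquad0\le l\le r+1. \tag{12}$$
Indeed, by polynomial reproduction, $H'$ agrees on $I^{(1)}$ with the scaling function expansion of $W'$ at level $j_1$. Its coefficients are $O(2^{j_1}\epsilon)$ by integration by parts. This proves the bound on $I^{(1)}$ for $l\ge1$.

For $l=0$, let $b$ be the derivative of $\sum_{k\ge k_0}\phi(2^{j_1}y-k)$. It has integral one, bounded $L^1$ norm and support of length $O(2^{-j_1})$. We can place this support in $I^{(1)}$, next to any given point of $I^{(2)}$. Integration by parts and orthogonality give $\int b\Psi_{jk}=0$ for $j\ge j_1$. Hence $\int bH=\int bW=O(\epsilon)$, and the bound on $H'$ completes (12).

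Let $\Sigma$ be the union of the sets $I^{(4)}$ over good $I$. On $\Sigma$ we have $|W'-u|\le C2^{j_1}\epsilon\le C\delta\rho$. The complement of $\Sigma$ has measure at most $8\delta+o(1)$. By Lemma 2, $\|u\|_{p'}\le C\rho$ for some $p'>p$. Hölder's inequality gives, eventually,
$$\|u\|_p\le\|W'\mathbf 1_\Sigma\|_p+C\delta^c\rho. \tag{13}$$

*Step 3: an exactly feasible function.* Put $\chi_I=E_I/(E_I+2\delta)$. Choose a smooth function $\chi$ that vanishes on bad intervals. On a good interval $I$, let it be supported in $I^{(2)}$, equal $\chi_I$ on $I^{(3)}$, and satisfy
$$0\le\chi\le\chi_I,\qquad|\chi^{(l)}|\le C\chi_I(\delta^22^{j_1})^l\quad(l\le r+1).$$
Pick a point $y_{jk}$ in the support of $\psi_{jk}$, and set
$$V=\chi H+\sum_{j\ge j_1}\sum_k\chi(y_{jk})\theta_{jk}\Psi_{jk}.$$
This function vanishes on bad intervals and near all endpoints of intervals. On a good interval, (11) gives
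$$|V-\chi W|\le C\chi_I\delta^22^{j_1}\sum_{j\ge j_1}2^{-j}\epsilon\le\chi_I\delta\epsilon.$$
Hence $|V|\le\chi_I\epsilon(E_I+2\delta)\le\epsilon E$. Since $0\le\chi\le1$, (5) and (12) give $\|V'\|_B\le R'+C\delta^{s+1}$.

On $I^{(4)}$ we have $V'=\chi_IW'$. The coefficients in (11) satisfy $(1-\chi_I)|\theta_{jk}|\le2C_\psi2^j\delta\epsilon$. Lemma 2, applied with $2C_\psi\delta\epsilon$ in place of $\epsilon$, and (12) therefore give
$$\|(W'-V')\mathbf 1_\Sigma\|_p\le C\delta^{s/(s+1)}\rho.$$
By (13) and (7), $\|u\|_p\le\omega(\epsilon,R',E)+C\delta^c\rho$ eventually. Let $K\to\infty$. □

Apply Lemma 4 with $P=0$, with $G$ a near-maximizer for another envelope $E'$, and with $u=G'$. For $R'\le R$ and envelopes of uniformly bounded variation, this yields
$$\frac{\omega(\epsilon,R',E)-\omega(\epsilon,R',E')}{\rho}\to0\quad\text{whenever }\epsilon\to0\text{ and }\|E-E'\|_1\to0. \tag{14}$$

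We now construct the least favorable NA laws.

**Lemma 5.** *Fix $m\ge2$ and $\delta\in(0,1)$. Let $e\in\mathcal E$ be linear on each cell $[(l-1)/m,l/m]$. Let $\epsilon\to0$ as $n\to\infty$, and let $f_n$ be densities on $[0,1]$ with*
$$\|f_n-1\|_\infty\to0,\qquad\Big|\int_0^u(f_n-1)\Big|\le\epsilon e(u)\quad(0\le u\le1).$$
*For large $n$ there is an NA law $\mathbb P_0$ on $[0,1]^n$ with uniform marginals such that, for every event $\mathcal A$,*
$$\mathbb P_{f_n}^{\otimes n}(\mathcal A)\le\delta+C(m,\delta)\exp\big((1+\delta)n\epsilon^2/2\big)\,\mathbb P_0(\mathcal A).$$

*Proof.* Fix a small $\kappa\in(0,1/4)$ depending on $\delta$. Take an even $N$ between $(1+3\kappa)n$ and $(1+4\kappa)n$. We construct an exchangeable law on $[0,1]^N$ and keep its first $n$ coordinates. To *fill in* a vector of labels in $\{1,\dots,m\}^N$ means to draw independent uniform points in the indicated cells.

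*Step 1: a law with a margin of negative dependence.* Draw signs $\varsigma_1,\dots,\varsigma_N$ uniformly among the sign vectors with sum zero. Given the signs, draw independent labels $X_t$. The values $1$ and $m$ have probabilities $(1-\kappa\varsigma_t)/m$ and $(1+\kappa\varsigma_t)/m$, and every other value has probability $1/m$. Let $Q$ denote the law of the labels, and also the filled-in law. It has uniform marginals.

For a bounded random variable $a$ with independent copy $a'$, put
$$D(a)=\tfrac12\mathbb E_Q|a-a'|=\int\operatorname{Var}_Q\mathbf 1(a>z)\,dz.$$
Note that $\mathbb E_Q|a-\mathbb E_Qa|\le2D(a)$.

Let $S,S'$ partition $\{1,\dots,N\}$ into sets of size at least $\kappa n$. Let $a$ and $b$ be symmetric nondecreasing functions of the labels in $S$ and $S'$, respectively. We claim that
$$\operatorname{Cov}_Q(a,b)\le-c_0D(a)D(b),\qquad c_0=c_0(m,\kappa)\in(0,1). \tag{15}$$
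By integration over level sets, it suffices to treat indicators.

Let $H$ be the number of plus signs in $S$. Given the signs, $a$ and $b$ are independent. Their conditional means $\alpha(H)$ and $\beta(H)$ are respectively nondecreasing and nonincreasing in $H$. The covariance of the indicators of two nested events is at least the product of their variances. Integrating over level sets again,
$$-\operatorname{Cov}_Q(a,b)\ge D(\alpha(H))\,D(\beta(H)).$$
By symmetry it is enough to show that $\operatorname{Var}_Qa\le CD_0$, where $D_0=D(\alpha(H))$.

The atoms of the hypergeometric variable $H$ are at most $C/\sqrt N$. Its lower and upper quartiles therefore satisfy $u_2-u_1\ge c\sqrt N$. Monotonicity gives $|\alpha(u)-\mathbb E_Qa|\le8D_0$ for $u_1\le u\le u_2$. Hence some $u$ strictly between the quartiles satisfies
$$\alpha(u+1)-\alpha(u-1)\le CD_0/\sqrt N.$$

Condition on a sign pattern with $H=u$, and enumerate $S$ as $1,\dots,k$. Put
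$$\Delta_t=\mathbb E\big[a|_{X_t=m}-a|_{X_t=1}\ \big|\ X_1,\dots,X_{t-1}\big].$$
The $t$-th martingale difference of $a$ is at most $\Delta_t$ in absolute value. Changing the $t$-th sign changes the mean of $a$ by $(2\kappa/m)\mathbb E\Delta_t$ in absolute value. Thus $\mathbb E\Delta_t\le CD_0/\sqrt N$.

Each later label can be generated so that, with probability $1/m$, it is decided by a fair coin between $1$ and $m$. Suppose that $M$ coins are used, and condition on everything except their outcomes. By symmetry, $a$ then depends only on the number of values $m$ among these coins and $X_t$. The total variation distance between $\operatorname{Bin}(M,1/2)$ and its unit shift is at most $(M+1)^{-1/2}$. Therefore
$$\Delta_t\le\mathbb E(M+1)^{-1/2}\le\sqrt{m/(k-t+1)}.$$
It follows that $\alpha(u)(1-\alpha(u))\le\sum_t\mathbb E\Delta_t^2\le CD_0$. Since $|\alpha(u)-\mathbb E_Qa|\le8D_0$, this proves (15).

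*Step 2: a law that imitates the independent sample.* Let $\gamma>0$ be a small constant, chosen in Step 3. For large $n$, the functions $f^\pm=1\pm(f_n-1)/\gamma$ are densities. Draw independent marks, equal to $0$ with probability $\gamma$ and to each of $1,\dots,m$ with probability $(1-\gamma)/m$. Given the marks, draw independent points. A point is uniform in cell $l$ if its mark is $l\ge1$, and has density $f^+$ if its mark is $0$. The result is an independent sample from $f_n$.

Let $N_l$ count the marks equal to $l$. Consider the event
$$\mathcal B=\Big\{N_0\le(1+\kappa)\gamma N,\ \ \max_{l\ge1}|N_l-(N-N_0)/m|\le K\sqrt N\Big\}.$$
By Chebyshev's inequality, it has probability at least $1-\delta$ for a suitable $K=K(m,\delta)$ and large $n$. From now on, condition the marks on $\mathcal B$. Let $\mathbb P_1$ be the average of the two laws obtained with $f^+$ and with $f^-$. It is exchangeable, has uniform marginals, and satisfies
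$$\mathbb P_{f_n}^{\otimes N}(\mathcal A)\le\delta+2\mathbb P_1(\mathcal A). \tag{16}$$

For large $n$, the functions $f^\uparrow=1-\epsilon e'/\gamma$ and $f^\downarrow=1+\epsilon e'/\gamma$ are densities, constant on cells. By hypothesis, $f^\pm$ lie between $f^\downarrow$ and $f^\uparrow$ in the stochastic order. Let $Q^\uparrow$ and $Q^\downarrow$ be the laws of the cell labels when mark $0$ uses $f^\uparrow$ and $f^\downarrow$, respectively.

*Step 3: the cost of the imitation.* Put $\Lambda=C\exp((1+\delta)n\epsilon^2/2)$, with $C\ge1$ sufficiently large. We claim that every nonnegative nondecreasing function $\varphi$ of the labels satisfies
$$\mathbb E_{Q^\uparrow}\varphi\le\Lambda\,\mathbb E_Q\varphi. \tag{17}$$
By reflection, the same then holds for $Q^\downarrow$ and nonincreasing $\varphi$.

By exchangeability we may take $\varphi$ symmetric. Put $U_l(x)=\#\{t:x_t>l\}-N(1-l/m)$ for $1\le l<m$. If $U(x')\ge U(x)$ coordinatewise, then $\varphi(x')\ge\varphi(x)$. Hence
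$$\varphi(x)\le\frac{\mathbb E_Q\varphi}{Q(U\ge U(x))}.$$
For $x$ drawn from $Q^\uparrow$,
$$U_l(x)\le(1+\kappa)N\epsilon e(l/m)+mK\sqrt N+Z,$$
where $Z$ is the largest absolute deviation of the $U_l$ from their means given the marks. We have $Z\le2\gamma N$. Hoeffding's inequality gives $\mathbb P(Z>z)\le2m\exp(-z^2/(\gamma N))$.

Fix $x$ and $Z$. Put $K'=mK+\sqrt{m/\kappa}$, $d_0=d_m=0$ and
$$d_l=(1+\kappa)\epsilon e(l/m)+(Z+K'\sqrt N)/N\quad(1\le l<m),\qquad w_l=d_{l-1}-d_l.$$
Define $\tilde Q$ like $Q$, with $w_l$ added to every conditional probability of label $l$. For large $n$ we have $|w_l|\le3\gamma$, and we require $3\gamma\le\kappa/m$. Under $\tilde Q$, given the signs, $U_l$ has mean $Nd_l$ and variance at most $N/4$. Hence $\tilde Q(U\ge U(x))\ge1-\kappa$.

Use the inequality $(1+y)\log(1+y)\le y+y^2/2+|y|^3/2$ and the bound $\int e'^2\le1$. They give
$$\operatorname{KL}(\tilde Q,Q)\le(1+C\kappa)\frac{Nm}2\sum_lw_l^2\le(1+C\kappa)\frac{n\epsilon^2}2+C'\Big(\frac{Z^2}N+1\Big).$$
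Here $C$ is absolute, and $C'$ depends only on $m,\kappa,K$. The entropy inequality $\tilde Q(\mathcal A)\log(1/Q(\mathcal A))\le\operatorname{KL}(\tilde Q,Q)+\log2$ now gives, for small $\kappa$,
$$\frac1{Q(U\ge U(x))}\le\exp\Big((1+\delta)\frac{n\epsilon^2}2+C''\Big(\frac{Z^2}N+1\Big)\Big).$$
The constant $C''$ does not depend on $\gamma$. Choose $\gamma\le1/(2C'')$. Then $\mathbb E\exp(C''Z^2/N)\le1+2m$, which proves (17).

*Step 4: the mixture is NA.* Put $\mathbb P_0=(1-\pi)Q+\pi\mathbb P_1$ with $\pi=c_0/(8\Lambda)$. Let $A,B$ be bounded nondecreasing functions of disjoint subsets of the first $n$ coordinates. Using the unused coordinates, enlarge these subsets to a partition $S,S'$ as in Step 1. By exchangeability, symmetrizing $A$ over $S$ and $B$ over $S'$ leaves their covariance unchanged. We may also assume $\mathbb E_QA=\mathbb E_QB=0$.

Let $a,b$ be the means of $A,B$ after filling in given labels. They are symmetric and nondecreasing. Their positive and negative parts satisfy $\mathbb E_Qa_\pm\le D(a)$ and $\mathbb E_Qb_\pm\le D(b)$.

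Under $\mathbb P_1$, given the marks and the choice of $f^\pm$, the variables $A$ and $B$ are independent. Let $a_1,b_1$ be their conditional means. Stochastic ordering and Jensen's inequality give
$$(a_1)_+\le\mathbb E_{Q^\uparrow}[a_+\mid\text{marks}],\qquad(a_1)_-\le\mathbb E_{Q^\downarrow}[a_-\mid\text{marks}],$$
and likewise for $b_1$. By conditional independence, (17) and (15),
$$\mathbb E_{\mathbb P_1}AB\le\mathbb E_{Q^\uparrow}a_+b_++\mathbb E_{Q^\downarrow}a_-b_-\le\Lambda\,\mathbb E_Q(a_+b_++a_-b_-)\le2\Lambda D(a)D(b).$$
Similarly, $|\mathbb E_{\mathbb P_1}A|\le\Lambda D(a)$ and $|\mathbb E_{\mathbb P_1}B|\le\Lambda D(b)$. Therefore
$$\operatorname{Cov}_{\mathbb P_0}(A,B)\le\big[-(1-\pi)c_0+2\pi\Lambda+\pi^2\Lambda^2\big]D(a)D(b)\le0.$$
The lemma follows from (16) and $\mathbb P_1\le\mathbb P_0/\pi$. □

From here on, $\epsilon=\epsilon_n$ unless stated otherwise.

**Lemma 6.** *Let $g_0$ be a strictly positive periodic $C^r$ density. Let $e_0\in\mathcal E$ be piecewise linear on a uniform grid and positive on $(0,1)$. Let $0<\beta<1$ and $0<d<1/2$. There is a finite set $\mathcal Z$ with the following property.*

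*Suppose that $V_n$ is absolutely continuous, vanishes on $\mathcal Z$ and outside $[d,1-d]$, and satisfies $|V_n|\le\epsilon E_{g_0,e_0}$ and $\|V_n'\|_\infty\to0$. Then there are periodic functions $w_n$, bounded in $C^r$, such that*
$$g_n=\frac{g_0+\beta V_n'+\epsilon w_n}{1+\epsilon\int w_n}$$
*is a density for large $n$, and every $r$-adaptive $\tilde g$ satisfies*
$$\mathcal R_n^{\rm ind}(\tilde g,\{g_n\})^{1/p}\ge(\beta-o(1))\|V_n'\|_p-o(\rho).$$

*Proof.* Partition $[d,1-d]$ into finitely many intervals $I_l$ such that $\eta$ has variation at most $\kappa$ on each interior. Let $\mathcal Z$ be the set of endpoints. Choose smooth $b_l\ge0$ supported inside $I_l$ with $\int\eta b_l=1$, and put
$$w_n=-\beta\epsilon^{-1}\sum_lb_l\int_{I_l}\eta V_n'.$$
Integration by parts gives $|\int_{I_l}\eta V_n'|\le C_0\kappa\epsilon$, so $w_n$ is bounded in $C^r$. The biased density of $g_n$ is $\eta(g_0+\beta V_n'+\epsilon w_n)/\mu_{g_0}$. A further integration by parts gives
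$$\mu_{g_0}|F_{g_n}-F_{g_0}|\le\beta\eta|V_n|+2C_0\kappa\epsilon\,\mathbf 1_{[d,1-d]}.$$
For small $\kappa$, it follows that $|F_{g_n}-F_{g_0}|\le\beta'\epsilon\,e_0\circ F_{g_0}$, where $\beta'=(1+\beta)/2$.

Apply Lemma 5, with $\beta'\epsilon$ in place of $\epsilon$, after the increasing change of variable $u=F_{g_0}(y)$. We obtain an NA law $\mathbb P_0$ with marginals $F_{g_0}$. Fix $x>0$ and let $\mathcal A=\{\|\tilde g-g_0\|_p>x\rho\}$. By (2) and Markov's inequality,
$$\mathbb P_0(\mathcal A)\le n^{\frac{ps}{2s+2}-\frac{pr}{2r+2}+o(1)}=\exp\big(-(1+o(1))n\epsilon^2/2\big).$$
In Lemma 5 we may take any small $\delta$ with $(1+\delta)\beta'^2<1$. Hence the probability of $\mathcal A$ under independent sampling from $F_{g_n}$ tends to zero. Since $\|g_n-g_0\|_p=\beta\|V_n'\|_p+O(\epsilon)$ and $\epsilon=o(\rho)$, the claim follows. □

**Proof of Theorem 1.** The order of $\Omega$ was found in Lemma 2.

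**Part one: Upper bound.** In (3), take $A=2C_\psi\max\{C_1,(C_0+1)\sqrt p\}$. The ball $\mathcal G$ is compact in $C[0,1]$ because $s>1/h$. Since $\|\hat g\|_\infty\le C\sqrt n$, the event $\mathcal H^c$ contributes $O(n^{-p/2})=o(\rho^p)$ to the risk. We work on $\mathcal H$, where $|\hat\theta_{jk}-\theta_{jk}|\le\frac A22^j\lambda_n$.

Let $w_{jk}$ be the weights in (3), with $w_{jk}=0$ for $j\ge J$. Then
$$\hat g-g=\sum w_{jk}(\hat\theta_{jk}-\theta_{jk})\psi_{jk}-\sum(1-w_{jk})\theta_{jk}\psi_{jk}.$$
By (4), the first sum has $L^p$ norm at most $C(S_1+S_2)$, where
$$S_1=2^{\hat j+L}\|\zeta\|_p,\qquad S_2=\sum_{j<J}\big\|(\hat\theta_j-\theta_j)\,\mathbf 1\big(|\theta_j|>\tfrac A22^j\lambda_n\big)\big\|_p.$$

By (6), there is $j^\circ\ge j_0$ with $2^{j^\circ}\le C2^{j^*}(\log n)^{1/6}$ such that $G$ is within $L^1$ distance $t_n/2$ of $\Pi_j$ for all $j\ge j^\circ$. For these $j$, the inequality $\hat j>j$ implies $T_j(\zeta)>t_n/2$. Lemma 3 yields
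$$\mathbb ES_1^p\mathbf 1_{\mathcal H}\le C(2^{j^\circ+L}n^{-1/2})^p+n^{o(1)}\sum_{j^\circ\le j<J}(2^j\lambda_n)^p2^{-p(j-j_0)}.$$
The first term is $O(\rho^p(\log n)^{-p/6})$. The second is at most $n^{-pr/(2r+2)+o(1)}$. Both are $o(\rho^p)$.

The indicators in $S_2$ are deterministic. The pointwise moment bound for $\zeta$ in the proof of Lemma 3 gives $\mathbb E|\hat\theta_{jk}-\theta_{jk}|^p\le C(2^jn^{-1/2})^p$. By Minkowski's inequality and Lemma 2,
$$(\mathbb ES_2^p)^{1/p}\le\frac C{\sqrt{\log n}}\sum_j\big\|\min(|\theta_j|,2^j\lambda_n)\big\|_p=o(\rho).$$

We turn to the second sum. Put $\theta'_{jk}=0$ if $j<J$ and $|\hat\theta_{jk}|>A2^j\lambda_n$, and put $\theta'_{jk}=\theta_{jk}$ otherwise. By the choice of $A$ and $J$, these coefficients meet the conditions of Lemma 4. Put $u=\sum\theta'_{jk}\psi_{jk}$. Lemma 2 gives $\|\theta'_j\|_p\le C\rho2^{-c|j-j^*|}$, and so $\|u\|_p\le C\rho$. Since $|\tau_j-\tau_{j^*}|\le|j-j^*|/L$ and $J-j^*\to\infty$,
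$$\Big\|\sum(1-w_{jk})\theta_{jk}\psi_{jk}\Big\|_p\le(1-\tau_{j^*})\|u\|_p+o(\rho).$$
If $\hat j\ge j^*-\sqrt L$, the right side is $o(\rho)$. Also, $\mathbb P(\|\zeta\|_1>t_n)\to0$ uniformly. It therefore suffices to prove
$$\|u\|_p\le\Omega(\epsilon)+o(\rho) \tag{18}$$
along every sequence of densities $g_n\in\mathcal G$ and of outcomes in $\mathcal H$ with $\hat j<j^*-\sqrt L$ and $\|\zeta\|_1\le t_n$.

Passing to a subsequence, assume that $g_n\to g\in\mathcal G$ uniformly. Then $\hat E_e\to E_{g,e}$ uniformly in $y$ and $e$. For large $n$ we have $T_{\hat j}(\hat G)\le t_n$ and $z_{\hat j}\le z_{j^*}\le\epsilon$. Since $t_n=o(\epsilon)$, the distribution function of $g_n$ satisfies (10) with some $P\in\Pi_{\hat j}$ and some envelope $E_{g,e_n}$.

Lemma 4 gives $\|u\|_p\le\omega(\epsilon,R_n',E_{g,e_n})+o(\rho)$. The coefficients of $g_n$ converge at each fixed level, so $\limsup R_n'\le R_g$. Now (7) gives (18).

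Thus $\mathcal R_n(\hat g,\mathcal G)\le(1+o(1))\Omega(\epsilon)^p$. Taking $h=q=\infty$ and $s\uparrow r$ shows that $\hat g$ is $r$-adaptive.

**Part two: Lower bound.** Along any subsequence, choose pairs in $\mathcal G\times\mathcal E$ that attain $\Omega(\epsilon)$ up to $o(\rho)$. Along a further subsequence they converge uniformly to a pair $(g,e)$. The map $g\mapsto R_g$ is upper semicontinuous. By (7) and (14),
$$\Omega(\epsilon)\le\omega(\epsilon,R_g,E_{g,e})+o(\rho).$$

Fix $\delta>0$. Let $\theta_{jk}$ be the coefficients of $g$, and put $g_0=1+\beta\sum_{j<l}\sum_k\theta_{jk}\psi_{jk}$. Take $\beta\in(1-\delta,1)$ close to one, and then $l$ large. Then $g_0$ is strictly positive and uniformly close to $g$. Choose $e_0$ as in Lemma 6 and uniformly close to $e$. For this, interpolate a convex combination of $e$ and $u(1-u)$ on a fine grid. Finally, take $d$ small.

In this way $E^0=\mathbf 1_{[d,1-d]}E_{g_0,e_0}$ can be made arbitrarily close to $E_{g,e}$ in $L^1$, with a fixed bound on its variation. By (14) we can arrange that, for large $n$,
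$$\omega(\epsilon,R_g,E^0)\ge\Omega(\epsilon)-\delta\rho.$$
By (14) again, setting $E^0$ to zero on the finite set $\mathcal Z$ costs only $o(\rho)$. Hence there are functions $V_n$, feasible for the modified envelope, with
$$\|V_n'\|_B\le R_g,\qquad\|V_n'\|_p\ge\Omega(\epsilon)-2\delta\rho.$$

The coefficients of $V_n'$ at level $j$ are at most $\min(C2^j\epsilon,R2^{-j(s-1/h)})$ in absolute value. So $\|V_n'\|_\infty\to0$, and the coefficients on the levels $j<l$ are $O(\epsilon)$. By the definition of $R_g$,
$$\|g_0+\beta V_n'\|_B\le\beta R+O(\epsilon).$$
With (5), this shows that the densities of Lemma 6 belong to $\mathcal G$ for large $n$. Therefore
$$\mathcal R_n^{\rm ind}(\tilde g,\mathcal G)^{1/p}\ge(1-\delta)(\Omega(\epsilon)-2\delta\rho)-o(\rho).$$
Letting $\delta\to0$ proves (ii). Applying (ii) to $\hat g$ completes (i). □

**Proof of Remark 2.** Take $2^j\asymp n^{1/(2s+2)}$ and $g_1=1+c2^{-js}\sum_k\psi_{jk}$, summing over the supports in $[1/4,3/4]$. For small $c$ we have $g_1\in\mathcal G$ and $\|g_1-1\|_p\asymp2^{-js}$. Lemma 5 applies with $e(u)=\min(u,1-u)$, $\epsilon=Cn^{-1/2}$ and $\delta=1/2$.

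Let $\mathcal A=\{\|\tilde g-1\|_p>\|g_1-1\|_p/2\}$. Then either $\mathbb P_{g_1}^{\otimes n}(\mathcal A^c)\ge1/4$ or $\mathbb P_0(\mathcal A)\ge c$. In both cases the risk is at least $c2^{-jsp}$. □

**Proof of Remark 3.** The bound for $S_1$ and Lemma 6 do not use $h>p/(s+1)$. The other terms in Part one are bounded by $C\sum_j\|\min(|\theta_j|,2^j\lambda_n)\|_p$, which is at most
$$C\sum_j\min\big\{(2^j\lambda_n)^{1-h/p}2^{-jsh/p},\ 2^{-j(s-1/h+1/p)}\big\}\le C\lambda_n^{\frac{s-1/h+1/p}{s+1-1/h}}.$$
This bound dominates $\rho$. For the lower bound, use Lemma 6 with $g_0=1$ and $V_n=c\epsilon2^j\Psi_{jk}$, where $2^{j(s+1-1/h)}\asymp1/\epsilon$ and the support lies in $[d,1-d]\setminus\mathcal Z$. □

## 6. Proof of Theorem 2

We need an elementary inequality of Landau–Kolmogorov type.

**Lemma 7.** *Suppose that $W'$ is Lipschitz on an interval $I$, with $|W|\le\Lambda$ and $-a\le W''\le b$, where $a,b>0$. Put $M^2=4\Lambda ab/(a+b)$. Then*
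$$\int_IW'^2\le|I|M^2/3+4\Lambda\sup_I|W'|.$$
*The periodic $C^1$ function with $W''\in\{-a,b\}$ that oscillates between $\pm\Lambda$ has mean square derivative $M^2/3$.*

*Proof.* On each component of $\{W'\ne0\}$ we have $\int|W'|\le2\Lambda$. The components touching an endpoint of $I$ account for the last term.

On any other component, let $z=\max|W'|$ and $k=1/a+1/b$, so that $2\Lambda=kM^2/2$. The occupation measure of $|W'|$ dominates $k\,dx$ on $[0,z]$. The remainder has first moment at most $k(M^2-z^2)/2$.

If $z^2\le M^2/3$, the component satisfies the required bound. Otherwise, use $x^2-M^2/3\le x(3z^2-M^2)/(3z)$ on $[0,z]$. The integral of $W'^2-M^2/3$ over the component is then at most
$$\frac{k(z^3-M^2z)}3+\frac{k(M^2-z^2)(3z^2-M^2)}{6z}=-\frac{k(M^2-z^2)^2}{6z}\le0.$$
For the periodic function, $W'$ is a triangular wave of amplitude $M$. □

Here $s=1$, $\rho^2=\epsilon$ and $2^{-j^*}\asymp\rho$. The class $\mathcal L$ lies in a ball of $B^1_{\infty,\infty}$. By (9),
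$$\Gamma=\frac2{3R}\sup_{g\in\mathcal L}\ \sup_{e\in\mathcal E}\int(R^2-g'^2)E_{g,e}.$$

**Part one: Upper bound.** By Part one of the proof of Theorem 1, we only need to replace (18) by $\|u\|_2^2\le(\Gamma+o(1))\epsilon$. We use Steps 1 and 2 of Lemma 4 and their notation, with $E=E_{g,e}$ for the true density $g$.

On each piece $I_0$ of $P$, the function $G$ is within $R|I_0|^2$ of an affine function. Equivalence of norms on polynomials gives
$$\sup_{I_0}|P'''|\le C|I_0|^{-3}\Big(|I_0|^2+|I_0|^{-1}\int_{I_0}|W|\Big).$$
Hence $\int|P'''|\le C(2^{i_0}+2^{3i_0}\epsilon)=o(2^{j^*})$. So $P''$ oscillates by at most $\delta$ on each $I$, apart from intervals of total length $o(1)$. Discarding these does not affect (13).

On a remaining good interval, $W''=g'-P''$ has bounded oscillation, $|W|\le C\epsilon$ and $|I|\asymp\delta^{-4}\rho$. A second difference of $W$ shows that $|W''|\le C$, and Landau's inequality gives $|W'|\le C\rho$. The mean of $W''$ over $I$ is thus $O(\delta^4)$. If $c_I$ is the mean of $g'$ over $I$, it follows that $|P''-c_I|\le2\delta$ on $I$.

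Apply Lemma 7 with $a=R+c_I+2\delta$, $b=R-c_I+2\delta$ and $\Lambda=\epsilon(E_I+\delta)$. Summing over the intervals gives
$$\int_\Sigma W'^2\le\epsilon\Big(\frac2{3R}\sum_I|I|(R^2-c_I^2)E_I+C\delta\Big).$$
Interpolate $g$ linearly at the endpoints of the intervals $I$, multiply by $1-\delta$, and add a constant to restore unit mass. For large $n$ this gives $g^*\in\mathcal L$ with slope $(1-\delta)c_I$ on $I$ and $\|E_{g^*,e}-E_{g,e}\|_\infty\le C\sqrt\delta$. The right side above is therefore at most $(\Gamma+C\sqrt\delta)\epsilon$. Use (13) and let $\delta\to0$.

**Part two: Lower bound.** Fix $\delta>0$, and take a pair $(g,e)$ nearly attaining $\Gamma$. Mollify $g$ and mix it with the uniform density, and approximate $e$ as before. This gives $g_0,e_0,d$ as in Lemma 6 with $\|g_0'\|_\infty<R$ and
$$\frac2{3R}\int_d^{1-d}(R^2-g_0'^2)E_{g_0,e_0}>\Gamma-\delta.$$

Fix $\beta<1$. Partition $[d,1-d]$ into finitely many short intervals $I$ whose endpoints include $\mathcal Z$. On each $I$, take the periodic function of Lemma 7 with
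$$a=R+\min_Ig_0',\qquad b=R-\max_Ig_0',\qquad\Lambda=\epsilon\inf_IE_{g_0,e_0}.$$
Multiply it by a fixed smooth cutoff with values in $[0,1]$, supported inside $I$ and equal to one on most of $I$. Let $V_n$ be the sum of these functions.

The periods are $O(\sqrt\epsilon)$. For a sufficiently fine partition and suitable cutoffs, $\|V_n'\|_2^2\ge(\Gamma-2\delta)\epsilon$ for large $n$. Also $|V_n|\le\epsilon E_{g_0,e_0}$ and $\|V_n'\|_\infty\to0$. On each $I$ we have $-a-o(1)\le V_n''\le b+o(1)$, so
$$\limsup_n\|g_0'+\beta V_n''\|_\infty<R.$$
The densities of Lemma 6 therefore lie in $\mathcal L$ for large $n$, and
$$\mathcal R_n^{\rm ind}(\tilde g,\mathcal L)\ge\big(\beta^2(\Gamma-2\delta)-o(1)\big)\epsilon.$$
Let $\beta\to1$ and $\delta\to0$. Since $\epsilon^2=\frac{r-1}{r+1}\cdot\frac{\log n}n$, the theorem follows. □
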